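\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,noend]{algorithm2e}
\title{Mesh-Independent and Polynomial Iteration Bounds for the Energy-Free Newton Method in Discrete Conformal Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tf}{\tilde f}
\newcommand{\pg}{\tilde g}
\newcommand{\uk}{u^{(k)}}
\newcommand{\uj}{u^{(j)}}
\newcommand{\uinit}{u^{(0)}}
\newcommand{\dinit}{d^{(0)}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}
\SetKwProg{Fn}{Function}{:}{}

\begin{document}
\maketitle

\section{Energy-free Newton method in two norms}

The subject of this note is the Newton iteration of Campen et al.~\cite{campen}, in the form studied by Zorin~\cite{zorin}. Here $g$ and $H$ are the gradient and Hessian of a convex function $f$, and $\|\cdot\|$ is the $\ell_2$-norm.

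\begin{algorithm}[h!]
\DontPrintSemicolon
$u\gets\uinit$\;
\lWhile{$\|g(u)\|>\varepsilon$}{$u\gets\textsc{NewtonStep}(u)$}
\vspace{4pt}
\Fn{\textsc{NewtonStep}$(u)$}{
 $d\gets -H(u)^{-1}g(u)$\;
 \If{$\frac12\left(d^Tg(u+d/2)+d^Tg(u+d)\right)\le\alpha\, d^Tg(u)$}{\Return $u+d$\tcp*{full step}}
 $t\gets 1/2$\;
 \lWhile{$d^Tg(u+td)>0$}{$t\gets t/2$}
 \Return $u+td$\;
}
\caption{Newton iteration without function values\label{alg:newton}}
\end{algorithm}

We fix $0<\alpha<\frac14$ and put $\beta=\frac14-\alpha$. All constants may depend on $\alpha$.

It is proved in \cite{zorin} that convergence is quadratic after $k_0$ iterations, with $k_0$ of order $M^2L^2m^{-5}(f(\uinit)-\min f)$. The numbers $m,M,L$ bound the spectrum and the Lipschitz constant of $H$ on the initial sublevel set. For the discrete conformal energy $\cE$ they are obtained by compactness, so $k_0$ is only known to be finite. Moreover, $m=O(1/n)$ when a surface is refined uniformly to $n$ vertices. We prove two bounds for $\cE$.
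\begin{itemize}
\item For the unchanged algorithm, $k_0$ depends only on the local quality of the input and on a weak norm of the first Newton direction (Theorem~\ref{th:mesh}). On well-shaped quasi-uniform meshes of a fixed surface, with bounded total change of curvature, the algorithm stops after $C+\log_2\log_2(1/\varepsilon)$ iterations, with $C$ \emph{independent of $n$} (Theorem~\ref{th:refine}). Cones and edge flips are allowed, and the change of curvature need not be small.
\item With an energy-free safeguard, it stops after at most $\lceil\frac12n^3\log(4\pi F/\varepsilon)\rceil$ iterations on \emph{every} mesh with $n$ vertices and $F$ triangles, whatever the lengths and target angles. The quadratic phase starts after polynomially many iterations (Theorem~\ref{th:poly}).
\end{itemize}

We know of no earlier bound of either kind for $\cE$. The sharper general analyses in \cite{dvurechensky,hanzely,shea} still involve the conditioning, the diameter or the energy range of the initial sublevel set. Classical mesh-independence principles \cite{allgower,weiser} are local, and compare the iteration with a convergent one in a function space. In the presence of cones, the limiting conformal factor does not even have finite Dirichlet energy.

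The general theorem comes first. Let $W$ be a finite-dimensional space with two norms $\|\cdot\|_Y\le\|\cdot\|_X$, and let $\|\cdot\|_*$ be dual to $\|\cdot\|_X$. We say that $f$ \emph{has constants} $(m,M,L)$, all positive, on a convex set $\Omega$ if
\[
m\|v\|_X^2\le v^TH(u)v\le M\|v\|_X^2,\qquad
\|(H(u)-H(w))v\|_*\le L\|u-w\|_Y\|v\|_Y
\]
for all $u,w\in\Omega$ and $v\in W$. Let $S(u)=\{w: f(w)\le f(u)\}$, and let $I(u)$ be the part of the Newton segment $[u,u+d]$ lying in $S(u)$. The hypotheses of \cite[Theorem 1]{zorin} say that $f$ has constants on $S(\uinit)$, with both norms equal to $\|\cdot\|$.

\begin{thm}\label{th:general}
Apply Algorithm~\ref{alg:newton} to a twice differentiable convex function $f:W\to\bbR$, and let $\dinit$ be the first Newton direction.

(a) If $f$ has constants $(m,M,L)$ on $I(\uinit)$, then for $j=0$ or $j=1$,
\[
\uj=\uinit+j\dinit,\qquad
\|g(\uj)\|_*\le\beta^{-1}\sqrt{M/m}\;L\,\|\dinit\|_Y^2 .
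\]

(b) Suppose that $f$ has constants $(m,M,L)$ on $S(\uj)$ for some $j$. Put $\nu=M^2/(2\alpha m^2)$ and $q_k=L\|g(\uk)\|_*/m^2$. Then the iterates converge to the unique minimizer $u^*$. For all
\[
k\ge j+\left\lceil\nu\log_+(\nu q_j^2/\beta^2)\right\rceil
\]
the step is full, $q_k\le\beta$ and $q_{k+1}\le q_k^2/2$. From iteration $j$ on, each line search tries at most $2+\log_2(M/m)$ points.
\end{thm}

Together, the two parts bound $k_0$ by a function of $M/m$ and $L\|\dinit\|_Y/m$, however large the initial energy gap is.

\begin{proof}
We give a criterion for a full step, deduce (a) and the quadratic recursion from it, and then bound the damped phase. The last part is the standard linear-rate argument \cite{boyd,shea}, adapted to this line search as in \cite{zorin}.

Write $\tf(t)=f(u+td)$, $\pg=\tf'$ and $\lambda^2=-g^Td=d^THd$, and assume $g\neq0$. The bounds on $H$ give
\begin{equation}\label{eq:lambda}
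m\|d\|_X^2\le\lambda^2,\qquad \|g\|_*^2/M\le\lambda^2\le\|g\|_*^2/m .
\end{equation}

\paragraph{Full steps.}
If $f$ has constants $(m,M,L)$ on $I(u)$, we claim that
\begin{equation}\label{eq:full}
L\|d\|_Y^2\|d\|_X\le\beta\lambda^2
\ \Longrightarrow\
\text{the step is full and }\|g(u+d)\|_*\le\tfrac L2\|d\|_Y^2 .
\end{equation}
Write $I(u)=[u,u+t_1d]$, where $0<t_1\le1$. For $t\le t_1$, integration of the Lipschitz bound gives
\[
\|g(u+td)-(1-t)g(u)\|_*\le\tfrac L2t^2\|d\|_Y^2,
\qquad
\pg(t)\le\lambda^2\left(t-1+\tfrac\beta2t^2\right).
\]
Integrating again shows $\tf(t_1)<\tf(0)$, which forces $t_1=1$. Then
$\frac12(\pg(\frac12)+\pg(1))\le(-\frac14+\frac5{16}\beta)\lambda^2\le\alpha\pg(0)$, and \eqref{eq:full} follows.

If the premise of \eqref{eq:full} holds at $\uinit$, then (a) holds with $j=1$. Otherwise \eqref{eq:lambda} gives $\lambda<L\|d\|_Y^2/(\beta\sqrt m)$, and (a) holds with $j=0$.

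The premise also holds whenever $q_k\le\beta$, because
\[
L\|d\|_Y^2\|d\|_X\le L\|d\|_X\lambda^2/m\le q_k\lambda^2 .
\]
In this case \eqref{eq:full} yields $q_{k+1}\le q_k^2/2$.

\paragraph{Length of the damped phase.}
By strong convexity, $S(\uj)$ is compact and contains a unique minimizer $u^*$. Its points satisfy
\begin{equation}\label{eq:sc}
f(u)-f(u^*)\le\|g(u)\|_*^2/(2m),\qquad \|u-u^*\|_X\le\|g(u)\|_*/m .
\end{equation}
Take $u\in S(\uj)$. If the step is full, monotonicity of $\pg$ gives
$\tf(1)-\tf(0)\le\frac12(\pg(\frac12)+\pg(1))\le-\alpha\lambda^2$.
Otherwise, let $t^*$ minimize $\tf$. On $[0,t^*]$ we have $\pg(t)\le-\lambda^2(1-tM/m)$, so $t^*\ge m/M$. The returned step satisfies $\pg(t)\le0$ and $t\ge\frac12\min(1,t^*)\ge m/(2M)$. This bounds the number of trial points, and gives
\[
\tf(t)\le\tf\left(\tfrac m{2M}\right)\le\tf(0)-\tfrac{3m}{8M}\lambda^2 .
\]
In both cases $f$ decreases by at least
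\[
\alpha\frac mM\lambda^2\ge\frac{\|g\|_*^2}{2m\nu}\ge\frac{f(u)-f(u^*)}{\nu}.
\]
The decrease cannot exceed $f(u)-f(u^*)$. Consequently
\[
\frac{\|g(\uk)\|_*^2}{2m\nu}\le f(\uk)-f(u^*)\le e^{-(k-j)/\nu}\,\frac{\|g(\uj)\|_*^2}{2m},
\]
and $q_k\le\beta$ in the stated range.
\end{proof}

\section{Mesh-independent convergence for the conformal energy}

An \emph{input} consists of a closed connected oriented piecewise flat surface, an intrinsic Delaunay triangulation $T_0$ with $n\ge2$ vertices, $F$ triangles and lengths $\ell_{ij}$, and target angles $\hat\Theta_i>0$ with sum $\pi F$. Loops and multiple edges are allowed. For a surface with boundary, the results apply to its double \cite{campen}. We start at $\uinit=0$.

We use the following facts from \cite{gu,springborn}. For $u\in\bbR^n$, Ptolemy flips applied to the lengths $e^{(u_i+u_j)/2}\ell_{ij}$ lead to a Delaunay triangulation $T(u)$ with nondegenerate Euclidean triangles. Only finitely many triangulations arise as $u$ varies. Let $\Theta_i(u)$ be the angle sums of $T(u)$. There is a convex $C^2$ function $\cE$ on $W=\bbR^n/\bbR\one$ with
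\begin{equation}\label{eq:cot}
g(u)=\hat\Theta-\Theta(u),\qquad
v^TH(u)v=\frac12\sum_{ij\in T(u)}(\cot\gamma_{ij}+\cot\gamma'_{ij})(v_i-v_j)^2 ,
\end{equation}
where $\gamma_{ij},\gamma'_{ij}$ are the angles opposite the edge $ij$. The weights in this sum are nonnegative. When $T(u)$ is not unique, any choice may be used.

For $0<\delta\le1$, call the input \emph{$\delta$-regular} if all angles of $T_0$ and all target angles are at least $\delta$, and all vertex degrees are at most $1/\delta$. Every input is $\delta$-regular for some $\delta$. Put
\[
[v]_{p,T}=\Big(\sum_{ij\in T}|v_i-v_j|^p\Big)^{1/p},\qquad [v]_p=[v]_{p,T_0},\qquad
\theta=\min(1,\min_i\hat\Theta_i).
\]

\begin{thm}\label{th:mesh}
For all $\delta$ and $A$ there is an integer $k_0(\delta,A)$ with the following property. On every $\delta$-regular input with $[\dinit]_4\le A$, of any size and genus, Algorithm~\ref{alg:newton} takes full steps for $k\ge k_0$, and
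\[
\|g(\uk)\|+[\uk-u^*]_2\le2^{-2^{k-k_0}}\qquad(k\ge k_0).
\]
No line search tries more than $k_0$ points.
\end{thm}

\begin{proof}
We apply Theorem~\ref{th:general} with $\|\cdot\|_X=[\cdot]_2$ and $\|\cdot\|_Y=[\cdot]_4$. Two statements are needed.
\begin{enumerate}
\item On $\{[u]_4\le R\}$, the energy has constants depending only on $\delta$ and $R$.
\item If $[\bar u]_4\le A$ and $\|g(\bar u)\|_*\le G$, then $[u-\bar u]_2\le C(\delta,A,G)$ on $S(\bar u)$.
\end{enumerate}
Suppose both hold. By statement 1 and Theorem~\ref{th:general}(a), one of the first two iterates, $\bar u$, satisfies $[\bar u]_4\le A$ and $\|g(\bar u)\|_*\le G(\delta,A)$. By statement 2, $S(\bar u)$ lies in $\{[u]_4\le R(\delta,A)\}$. Statement 1 and Theorem~\ref{th:general}(b) now give quadratic convergence after a number of steps depending only on $\delta$ and $A$. The degree bound gives $[v]_2\le C(\delta)\|v\|$, hence $\|g\|\le C(\delta)\|g\|_*$. Using \eqref{eq:sc}, and increasing $k_0$ to absorb constant factors, we obtain the theorem.

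The difficulty is that $T(u)$ is not a small perturbation of $T_0$. We control it through its dual Voronoi diagram. Let $\rho$ be the graph distance in $T_0$. Let $s_i(u)$ be the length of the shortest edge of $T(u)$ at $i$, and put $s_i=s_i(0)$. By the law of sines and the degree bound, all edges of $T_0$ at $i$ have length at most $Cs_i$, and $s_j\le C^{\rho(i,j)}s_i$, with $C=C(\delta)$.

\paragraph{Voronoi cells.}
We recall the hyperbolic description from \cite{penner} and \cite[Secs.~3--4]{springborn}. The input defines a complete hyperbolic surface with a cusp and a horocycle at each vertex. Lift it to the hyperbolic plane. Lifted cusps are denoted $a,c,\dots$, and $u_a$, $s_a$, $\rho(a,c)$ refer to the vertices below them.

Let $b_a$ be the signed distance to the horocycle at $a$, positive outside it. This function is convex and $1$-Lipschitz. Put $b=\min_a b_a$. For any $a\ne c$, let $2\log\ell_{ac}$ be the signed distance between the two horocycles, and put $\ell_{ac}(u)=e^{(u_a+u_c)/2}\ell_{ac}$. On the edges of $T(u)$ these are the Euclidean lengths. The cells
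\[
V_a(u)=\{x: b_a(x)+u_a\le b_c(x)+u_c\text{ for all }c\},\qquad V_a=V_a(0),
\]
form a locally finite tiling by convex polygons with compact edges. The cell $V_a(u)$ contains a horodisk at $a$ and has no other ideal point. The lift of $T(u)$ triangulates the faces of the dual tiling. In particular, each triangle has a \emph{center}, a Voronoi vertex common to the cells of its three cusps.

In the hyperboloid model, $e^{b_a(x)}=-\langle x,p_a\rangle$ for a null vector $p_a$. If $x=(1,0,0)$, then $p_a=e^{b_a(x)}(1,\xi_a)$, where $\xi_a$ is the unit vector at $x$ pointing to $a$. Evaluating $\langle p_a,p_c\rangle$ from $x$ and from a point of the geodesic $ac$ gives
\begin{equation}\label{eq:angle}
\ell_{ac}=e^{(b_a(x)+b_c(x))/2}\sin\tfrac12\angle_x(a,c)\qquad\text{for every }x .
\end{equation}
We record five facts.

(V1) Let $z$ be the center of a triangle $aa'a''$ of $T(u)$. By \eqref{eq:angle}, the Euclidean triangle is similar to $\xi_a\xi_{a'}\xi_{a''}$ and has circumdiameter $e^{b_a(z)+u_a}$. Its angle opposite $aa'$ has sine $\ell_{aa'}e^{-(b_a(z)+b_{a'}(z))/2}$.

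(V2) $\ell_{ac}(u)\ge s_a(u)$ for all $c\ne a$. Indeed, the geodesic from $a$ to $c$ leaves $V_a(u)$ at a point $x$ of some edge $V_a(u)\cap V_{a'}(u)$. There $b_{a'}+u_{a'}\le b_c+u_c$ and $\angle_x(a,c)=\pi$, so \eqref{eq:angle} gives $\ell_{aa'}(u)\le\ell_{ac}(u)$.

(V3) On $V_c$, the function $e^b$ is at most the largest circumdiameter of a triangle of $T_0$ at $c$, so $e^b\le C(\delta)s_c$. On an edge $V_c\cap V_{c'}$ we have $\angle_x(c,c')\ge2\delta$. Both claims follow from (V1) and \eqref{eq:angle}: on an edge, $b_c$ is largest at an endpoint, and every point of $V_c$ lies on a ray from $\partial V_c$ to $c$.

(V4) The cusps whose cells $V_a(u)$ meet a given connected set span a connected subgraph of the lifted $T(u)$. This holds for a single point by duality, and in general because the cells form a locally finite closed cover.

(V5) Sum $\ell''/(\ell\ell')$ over the corners at $i$ of any ideal triangulation, where $\ell,\ell'$ are the unscaled adjacent sides and $\ell''$ is the opposite side. The result is the length $h_i$ of the horocycle at $i$ \cite[Sec.~3]{springborn}. With scaled lengths the sum is $e^{-u_i}h_i$.

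\paragraph{Distant cusps.}
We show that, with $C=C(\delta)$,
\begin{equation}\label{eq:far}
\rho(a,c)\le C\left(1+b_a(x)-b(x)\right)\qquad\text{for all }a,c\text{ and all }x\in V_c .
\end{equation}

First, a geodesic segment of length $1$ meets at most $C$ cells $V_c$. Fix a point $y$ on it. If $V_c$ meets the segment, then $b_c(y)\le b(y)+2$, and $e^{b(y)}\le Cs_c$ by (V3). For two such cells, \eqref{eq:angle} and (V2) give $\sin\frac12\angle_y(c,c')\ge s_ce^{-b(y)-2}\ge1/C$. Only boundedly many directions at $y$ can be separated in this way.

Now let $x(t)$ be the unit-speed ray from $x$ to $a$, and put $\psi(t)=b_a(x(t))-b(x(t))\ge0$. The first term decreases at unit rate, so $\psi$ is nonincreasing. Suppose that $t\ge1$ and $x(t)$ lies on a Voronoi edge. By (V3), one of the two cusps of this edge, say $c'$, has $\vartheta=\angle_{x(t)}(a,c')\ge\delta$. The hyperboloid formula gives
\[
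e^{b(x(t-1))}\le e^{b_{c'}(x(t-1))}=e^{b(x(t))}(\cosh1+\sinh1\cos\vartheta).
\]
Hence $\psi(t-1)-\psi(t)\ge\sigma$, where $\sigma=1-\log(\cosh1+\sinh1\cos\delta)>0$.

Thus $\psi(k-1)-\psi(k+1)\ge\sigma$ for every integer $k\ge1$ such that $x([k,k+1])$ meets a Voronoi edge. There are at most $2\psi(0)/\sigma$ such integers. Every cell met by the ray meets one of these segments or $x([0,1])$. The ray therefore meets at most $C(1+\psi(0))$ cells, among them $V_c$ and $V_a$. Now (V4) gives \eqref{eq:far}.

\paragraph{Flips remain local.}
Assume that
\begin{equation}\label{eq:sub}
|u_i-u_j|\le R\,\rho(i,j)^{3/4}\qquad\text{for all vertices }i,j .
\end{equation}
By H\"older's inequality along a shortest path, this holds if $[u]_4\le R$. In this paragraph $C=C(\delta,R)$.

If $x\in V_a(u)\cap V_c$, then $b_a(x)-b(x)\le u_c-u_a\le R\rho(a,c)^{3/4}$. Since the exponent is less than $1$, \eqref{eq:far} implies
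\begin{equation}\label{eq:local}
\rho(a,c)\le C,\qquad b_a(x)\le b(x)+C\qquad\text{for }x\in V_a(u)\cap V_c .
\end{equation}
Apply this to the center $z\in V_c$ of a triangle of $T(u)$. For each of its sides $aa'$, (V2) and (V3) give
\[
s_c/C\le s_a\le\ell_{aa'}\le e^{(b_a(z)+b_{a'}(z))/2}\le Cs_c .
\]
By (V1), all angles of $T(u)$ have sine at least $1/C$. Also, each corner of $T(u)$ at a vertex $i$ contributes at least $1/(Cs_i)$ to $h_i$, while (V5) applied to $T_0$ gives $h_i\le C/s_i$. So the degrees of $T(u)$ are at most $C$.

By \eqref{eq:local}, the ends of an edge of $T(u)$ are joined by a path of at most $C$ edges of $T_0$. Conversely, let $cc'$ be a lifted edge of $T_0$. The set $V_c\cup V_{c'}$ is connected and meets both $V_c(u)$ and $V_{c'}(u)$. By (V4) and \eqref{eq:local}, the ends of the edge are joined in $T(u)$ by a path whose vertices are within $\rho$-distance $C$ of $c$. On the surface, this path can be shortened to a simple one, which has at most $C$ edges. In both constructions each edge is used by at most $C$ paths, since the paths are local and both triangulations have bounded degree. Therefore
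\begin{equation}\label{eq:equiv}
[v]_p/C\le[v]_{p,T(u)}\le C[v]_p\qquad(p=2,4).
\end{equation}

\paragraph{Bounds on the Hessian.}
Consider any input and any $u$ for which all angles of $T=T(u)$ have sine at least $\eta$. The contribution of a triangle to \eqref{eq:cot} is the Dirichlet integral of the linear interpolant of $v$. The area of the triangle is at least $\eta^2/2$ times the square of any side, so this integral is at least $\frac{\eta^2}2\max(v_i-v_j)^2$. Since also $|\cot\gamma|\le1/\eta$,
\begin{equation}\label{eq:H}
\tfrac13\eta^2[v]_{2,T}^2\le v^TH(u)v\le\eta^{-1}[v]_{2,T}^2 .
\end{equation}
When $u$ moves with velocity $w$ and $T$ is fixed, the angles of a triangle $ijk$ satisfy
$2\dot\gamma_i=(w_j-w_i)\cot\gamma_k+(w_k-w_i)\cot\gamma_j$.
The derivative of each cotangent is thus at most $\eta^{-3}$ times the largest difference of $w$ on the triangle, in absolute value. H\"older's inequality gives
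\begin{equation}\label{eq:dH}
|y^T\dot Hv|\le2\eta^{-3}[w]_{4,T}[v]_{4,T}[y]_{2,T}.
\end{equation}
Finitely many triangulations occur, and their Delaunay inequalities are real-analytic in $u$. Any segment therefore splits into finitely many intervals, on each of which one triangulation is Delaunay. As $H$ is continuous, \eqref{eq:dH} can be integrated along the whole segment. With \eqref{eq:equiv} and \eqref{eq:H}, this proves statement 1. It also shows that $v^TH(u)v\ge[v]_2^2/C(\delta,R)$ under the weaker assumption \eqref{eq:sub}.

\paragraph{Removing large jumps.}
For any input, put
\[
\kappa=\max\big(1,\max_{ij\in T_0}h_i\ell_{ij}\big),\qquad \Lambda=2\log(2\pi\kappa/\theta),
\]
where edges are taken in both directions. For $\delta$-regular inputs, $\Lambda\le C(\delta)$. We claim that
\begin{equation}\label{eq:jump}
u_i-u_j\ge\Lambda\text{ on an edge }ij\text{ of }T_0\quad\Longrightarrow\quad g_i(u)\ge\theta/2 .
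\end{equation}
Let $s=s_i(u)$ and $h=e^{-u_i}h_i$. By (V2), $sh\le\kappa e^{(u_j-u_i)/2}\le\theta/(2\pi)\le\frac12$. Consider a corner of $T(u)$ at $i$, with angle $\gamma$ and scaled sides $\ell,\ell',\ell''$. The triangle inequality gives $|1/\ell-1/\ell'|\le\ell''/(\ell\ell')$. Going around $i$ from the shortest edge and using (V5), we find $1/\ell\ge1/s-h\ge1/(2s)$ for every edge at $i$. By the law of cosines,
\[
\gamma\le\pi\sin\frac\gamma2\le\frac{\pi\ell''}{2\sqrt{\ell\ell'}}\le\pi s\,\frac{\ell''}{\ell\ell'} .
\]
Summing over the corners gives $\Theta_i(u)\le\pi sh\le\theta/2$, which proves \eqref{eq:jump}.

Given $u\in\bbR^n$, repeatedly choose an edge of $T_0$ with $u_i>u_j+\Lambda$ and lower $u_i$ to $u_j+\Lambda$. This process terminates: coordinates only decrease, and each always equals some original coordinate plus a nonnegative integer multiple of $\Lambda$. By \eqref{eq:jump}, the final point $\tilde u\le u$ satisfies
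\begin{equation}\label{eq:trunc}
|\tilde u_i-\tilde u_j|\le\Lambda\ \text{ on the edges of }T_0,\qquad
\cE(\tilde u)+\tfrac\theta2\|u-\tilde u\|_1\le\cE(u).
\end{equation}

\paragraph{Sublevel sets.}
We prove statement 2, using the familiar decomposition of a function into layers. Here $C=C(\delta,A)$. Let $u\in S(\bar u)$, and put $v=\tilde u-\bar u$. Its differences along edges of $T_0$ are at most $\Lambda+A$. Add a constant so that $v\ge0$, and write
\[
v=\sum_{k\ge0}v^k,\qquad v^k=\min(1,\max(0,v-k)).
\]
Put $\Phi(y)=\cE(\bar u+y)-\cE(\bar u)-g(\bar u)^Ty$. If $y$ and $y'$ are both nondecreasing functions of $v$, then $(y_i-y_j)(y'_i-y'_j)\ge0$ for all $i,j$. The weights in \eqref{eq:cot} are nonnegative, so
\[
\Phi(y+y')-\Phi(y)-\Phi(y')=\int_0^1\!\!\int_0^1y^TH(\bar u+ty+t'y')y'\,dt\,dt'\ge0 .
\]
Hence $\Phi(v)\ge\sum_k\Phi(v^k)$. For $0\le t\le1$, the point $\bar u+tv^k$ satisfies \eqref{eq:sub} with $R=A+1$, so $\Phi(v^k)\ge[v^k]_2^2/C$. At most $\Lambda+A+2$ layers vary along any one edge of $T_0$. The Cauchy--Schwarz inequality then gives $\Phi(v)\ge[v]_2^2/C$. By \eqref{eq:trunc},
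\[
0\ge\cE(u)-\cE(\bar u)\ge\tfrac\theta2\|u-\tilde u\|_1+[v]_2^2/C-G[v]_2 .
\]
This bounds both $[v]_2$ and $\|u-\tilde u\|_1$ in terms of $\delta,A,G$. Since $[u-\tilde u]_2\le C\|u-\tilde u\|_1$, statement 2 follows.
\end{proof}

The next theorem shows that $A$ stays bounded under refinement.

\begin{thm}\label{th:refine}
Fix a closed connected Riemannian surface $\Sigma$ and numbers $\delta$ and $K\ge1$. Consider the $\delta$-regular inputs that are $K$-bi-Lipschitz homeomorphic to $\Sigma$, whose edge lengths differ by a factor of at most $K$, and for which $\sum_i|\hat\Theta_i-\Theta_i(0)|\le K$. On all of them, for $\varepsilon\le\frac12$, Algorithm~\ref{alg:newton} stops after at most
\[
C(\Sigma,\delta,K)+\log_2\log_2(1/\varepsilon)
\]
iterations, each with at most $C(\Sigma,\delta,K)$ gradient evaluations.
\end{thm}

For example, subdivide any fixed mesh uniformly, pass to the intrinsic Delaunay triangulation, and prescribe a flat metric with a fixed set of cones. All edges and circumradii are then comparable to the mesh size, so the hypotheses hold uniformly.

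\begin{proof}
By Theorem~\ref{th:mesh}, it suffices to show $[\dinit]_4\le C$, where now $C=C(\Sigma,\delta,K)$. The entries of $g(0)$ sum to zero, so $g(0)$ is a combination of vectors $e_{i_1}-e_{i_2}$ with coefficients of total size at most $K$. It is therefore enough to bound $[\phi]_4$ when $H(0)\phi=e_{i_1}-e_{i_2}$. We use Widman's hole-filling technique \cite{widman}.

Extend vertex functions linearly over the triangles, and transfer them to $\Sigma$. Choose $r_1$ so that the exponential maps of $\Sigma$ are $2$-bi-Lipschitz on disks of radius $r_1$. Rescale both surfaces, and $r_1$, so that the longest edge is $1/K$. Then $\Sigma$ has diameter at most $Cr_1$ and area at most $Cr_1^2$. Each triangle has diameter at most $1$ and area comparable to $1$. On it, the gradient of an interpolant is comparable to its largest edge difference.

If $r_1\le100$, then $F\le C$ and $[\phi]_2^2\le C(\phi_{i_1}-\phi_{i_2})\le C[\phi]_2$, which suffices. Assume $r_1>100$, and put $D(x,r)=\int_{B(x,r)}|\nabla\phi|^2$.

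\paragraph{Oscillation.}
Write $\osc=\max-\min$. For $2\le r\le r_1/2$,
\begin{equation}\label{eq:osc}
\osc_{B(x,r)}\phi\le C\log r\cdot D(x,2r)^{1/2}.
\end{equation}
Indeed, for $y\in B(x,r)$, the value $\phi(y)$ differs from the mean on $B(y,1)$ by at most $CD(y,2)^{1/2}$, since $\phi$ is piecewise linear. Pass from this ball through the balls $B(y,2^l)$ with $2^l\le r$ to $B(x,2r)$. By the Poincar\'e inequality, the mean changes by at most $CD(x,2r)^{1/2}$ at each step.

Join $i_1$ to $i_2$ by a chain of at most $C$ balls of radius $r_1/2$. Since $\int_\Sigma|\nabla\phi|^2\le C(\phi_{i_1}-\phi_{i_2})$, \eqref{eq:osc} gives $\int_\Sigma|\nabla\phi|^2\le C\log^2r_1$.

\paragraph{Hole filling.}
Let $2\le r\le r_1/8$. Take a $(1/r)$-Lipschitz function $0\le\chi\le1$ that equals $1$ on $B(x,2r)$ and $0$ outside $B(x,3r)$. Let $\bar\phi$ be the mean of $\phi$ on the annulus $B(x,4r)\setminus B(x,r)$. Put $v_i=\chi_i(\phi_i-\bar\phi)$, and split the identity $v^TH(0)\phi=v_{i_1}-v_{i_2}$ into contributions of triangles.

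Triangles with $\chi=1$ at all vertices contribute at least $D(x,r)/C$. Those with $\chi=0$ at all vertices contribute nothing. Each remaining triangle lies in the annulus. Its contribution is at most $C\int(|\nabla\phi|^2+r^{-2}|\phi-\bar\phi|^2)$ in absolute value, the integral being over that triangle. The Poincar\'e inequality on the annulus and \eqref{eq:osc} give
\[
D(x,r)\le C\big(D(x,4r)-D(x,r)\big)+C\log r\cdot D(x,8r)^{1/2}.
\]
Move $CD(x,r)$ to the left and apply Young's inequality. We obtain a constant $\zeta<1$ with
\begin{equation}\label{eq:hole}
D(x,r)\le\zeta D(x,8r)+C\log^2r .
\end{equation}
The last term is absent if $i_1,i_2\notin B(x,3r)$.

\paragraph{Summation.}
Iterate \eqref{eq:hole} until the radius exceeds $r_1/8$, and use the global bound there. This gives $D(x,r)\le C\log^2r$ for all $x$ and all $r\ge2$.

Now let $x$ be at distance $t\in[2^l,2^{l+1})$ from $\{i_1,i_2\}$, with $l\ge1$. Starting from $r=2$, we can iterate \eqref{eq:hole} without its last term until the radius exceeds $\min(t/3,r_1/8)\ge t/C$. Hence $D(x,2)\le C\zeta^{l/3}l^2$.

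Consider the edges with an endpoint in this range of distances. Each has $(\phi_i-\phi_j)^2\le C\zeta^{l/3}l^2$. The sum of these squares is at most $C(D(i_1,2^{l+2})+D(i_2,2^{l+2}))\le Cl^2$. Edges within distance $2$ of $\{i_1,i_2\}$ contribute a bounded amount. Therefore
$[\phi]_4^4\le C+C\sum_{l\ge1}\zeta^{l/3}l^4\le C$.
\end{proof}

\section{Safeguarded Newton method for arbitrary meshes}

To treat all inputs, we use the sign pattern of the Hessian. Say that $f:\bbR^n\to\bbR$ has a \emph{Laplacian Hessian} if $f$ is invariant under adding multiples of $\one$ and $H_{ij}\le0$ everywhere for $i\ne j$. By \eqref{eq:cot}, $\cE$ has this property. In this section both norms on $W$ are the $\ell_2$-norm of the representative with zero sum.

\begin{algorithm}[h!]
\DontPrintSemicolon
$u\gets\uinit$, $\tau\gets\tau_0$\tcp*{$\tau_0\ge\|g(\uinit)\|$}
\While{$\|g(u)\|>\varepsilon$}{
 $\tau\gets(1-2/n^3)\tau$\;
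 $u'\gets\textsc{NewtonStep}(u)$\;
 \leIf{$\|g(u')\|\le\tau$}{$u\gets u'$}{$u\gets\textsc{CutStep}(u)$}
}
\vspace{4pt}
\Fn{\textsc{CutStep}$(u)$}{
 $\Gamma\gets$ largest gap between consecutive sorted entries of $g(u)$\;
 $U\gets$ indices of the entries below this gap, $d\gets\one_U$\;
 find $t>0$ with $\Gamma/4\le d^T(g(u+td)-g(u))\le\Gamma/2$ by doubling and bisection, starting from $t=\Gamma/(4d^TH(u)d)$\;
 \Return $u+td$\;
}
\caption{Newton iteration with an energy-free safeguard\label{alg:safe}}
\end{algorithm}

The cut step and its analysis through $\|g\|^2$ are adapted from the ascending-price algorithms for markets of Duan and Mehlhorn \cite{duan} and of Bei, Garg and Hoefer \cite{bei}. Its merit here is a rate that depends on $n$ alone. In comparison, the rate of the damped Newton method of \cite{kitagawa} for the Laplacian Hessians of optimal transport depends on the geometry. Gradient-only cutting-plane methods \cite{paesleme} depend logarithmically on size and conditioning parameters, which for $\cE$ are bounded in the proof of Theorem~\ref{th:poly}.

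\begin{thm}\label{th:safe}
Let $n\ge2$, and let $f$ be twice differentiable, with a Laplacian Hessian and with constants $(m,M,L)$ on $S(\uinit)$. Then Algorithm~\ref{alg:safe} never increases $f$, and
\[
\|g(\uk)\|\le\tau_k:=(1-2/n^3)^k\tau_0 .
\]
After $\lceil\frac12n^3\log_+(L\tau_0/(\beta m^2))\rceil$ iterations it takes only full Newton steps and converges quadratically. Each iteration uses $O(\log(2M/m))$ gradient evaluations.
\end{thm}

\begin{proof}
Consider a cut step, and put $y=g(u+td)-g(u)$ and $\mu(t)=d^Ty$. The entries of $g$ sum to zero, so
\[
d^Tg=\frac1n\sum_{i\in U,\,j\notin U}(g_i-g_j)\le-\frac{|U|(n-|U|)}n\,\Gamma\le-\frac\Gamma2 .
\]
Hence $\mu(t^*)\ge\Gamma/2$ at the minimizer $t^*$ of $f$ along the ray. An acceptable $t$ therefore exists. Every acceptable $t$ has $d^Tg(u+td)\le0$, so it does not increase $f$.

The function $\mu$ is nondecreasing, and $m\|d\|^2\le\mu'\le M\|d\|^2$ on $[0,t^*]$. The acceptable steps thus form an interval of length at least $\Gamma/(4M\|d\|^2)$ inside $[0,\Gamma/(2m\|d\|^2)]$. The first trial lies in this last range and is at least $\Gamma/(4M\|d\|^2)$. So $O(\log(2M/m))$ trials suffice.

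At every point, $H\one_U$ is nonnegative on $U$ and nonpositive off $U$. The same is then true of $y$, whose entries sum to $\mu$ on $U$ and to $-\mu$ off $U$. It follows that $g^Ty\le-\Gamma\mu$ and $\|y\|^2\le2\mu^2$. Therefore
\[
\|g+y\|^2\le\|g\|^2-2\mu(\Gamma-\mu)\le\|g\|^2-\tfrac38\Gamma^2 .
\]
With the entries of $g$ sorted,
\[
\|g\|^2=\frac1n\sum_{i<j}(g_i-g_j)^2\le\frac{\Gamma^2}n\sum_{i<j}(j-i)^2\le\frac{n^3\Gamma^2}{12}.
\]
So $\|g+y\|\le(1-\frac9{2n^3})^{1/2}\|g\|\le(1-2/n^3)\|g\|$, and $\|g(\uk)\|\le\tau_k$ follows by induction.

The proof of Theorem~\ref{th:general} shows that Newton steps decrease $f$, and bounds their cost. Once $L\tau_k/m^2\le\beta$, the Newton step is full and reduces $\|g\|$ by a factor of at least $8$. Since $\tau_{k+1}\ge\frac34\tau_k$, it is accepted, as are all later ones.
\end{proof}

\begin{thm}\label{th:poly}
For an arbitrary input, let $Q$ be the largest circumdiameter of a triangle of $T_0$ divided by the shortest edge length. Apply Algorithm~\ref{alg:safe} to $\cE$, with $\tau_0=4\pi F$ and $\varepsilon\le1$.

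(a) It stops after at most $\lceil\frac12n^3\log(4\pi F/\varepsilon)\rceil$ iterations. Each uses one linear solve and $O(nF\theta^{-1}\log(FQ/\theta))$ gradient evaluations.

(b) There is $k_1=O(n^4\log(FQ/\theta))$ such that, for $k\ge k_1$, all steps are full Newton steps and $\|g(\uk)\|\le2^{-2^{k-k_1}}$.

(c) In the setting of Theorem~\ref{th:mesh}, if $n^3\ge4k_0(\delta,A)$, its iterates coincide with those of Algorithm~\ref{alg:newton}.
\end{thm}

\begin{proof}
Both $\hat\Theta$ and $\Theta(u)$ are positive with sum $\pi F$, so $\|g\|\le\|g\|_1\le2\pi F$ everywhere. By (V5), $\kappa\le3FQ^2$, and hence $\Lambda=O(\log(FQ/\theta))$.

Suppose $\osc u\le\omega$. Then $b_a\le b+\omega$ on $V_a(u)$. By (V1)--(V3), all angles of $T(u)$ have sine at least $\eta=e^{-\omega}/Q$. Every triangulation $T$ satisfies $\|v\|^2/n^2\le[v]_{2,T}^2\le6F\|v\|^2$ for $v$ with zero sum. By \eqref{eq:H} and \eqref{eq:dH}, $\cE$ has constants
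\begin{equation}\label{eq:explicit}
m=\frac{\eta^2}{3n^2},\qquad M=\frac{6F}\eta,\qquad L=\frac{2(6F)^{3/2}}{\eta^3}
\qquad\text{on }\{\osc u\le\omega\}.
\end{equation}

Let $u\in S(0)$, and take $\tilde u$ from \eqref{eq:trunc}. Then $\osc\tilde u\le n\Lambda$, and convexity gives
\[
\tfrac\theta2\|u-\tilde u\|_1\le\cE(0)-\cE(\tilde u)\le-g(0)^T\tilde u\le\pi Fn\Lambda .
\]
So \eqref{eq:explicit} holds on $S(0)$ with $\omega=n\Lambda(1+2\pi F/\theta)$. Theorem~\ref{th:safe} now gives (a).

For (b), use \eqref{eq:explicit} with $\omega=n\Lambda+2$. After $k_1=O(n^4\log(FQ/\theta))$ iterations we have $\|g\|\le\min(\theta/4,\beta m^2/L)$. Then $\osc u\le n\Lambda$ by \eqref{eq:jump}, and $\|d\|\le\|g\|/m\le1$. These constants are therefore valid on the whole segment $[u,u+d]$. By \eqref{eq:full}, the step is full and $q_{k+1}\le q_k^2/2$, and it is accepted as in Theorem~\ref{th:safe}. Since $\|g(\uk)\|\le q_k$ and $q_{k_1}\le\frac14$, (b) follows.

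For (c), it suffices that the iterates of Algorithm~\ref{alg:newton} satisfy $\|g(\uk)\|\le\tau_k$. For $k\le k_0$, we have $\tau_k\ge4\pi F(1-2k/n^3)\ge2\pi F$. For $k>k_0$, we have $\tau_k\ge(3/4)^{k-k_0}\ge2^{-2^{k-k_0}}$.
\end{proof}

\paragraph{Why is the first step treated separately?}
Near a cone, the edge differences of $\dinit$ behave like $1/r$ at graph distance $r$. Their fourth powers are summable, but the sum of their squares grows like $\log n$, and so does the initial energy gap. The set $S(0)$ then contains increasingly degenerate metrics as the mesh is refined. Theorem~\ref{th:general}(a) shows that the first step removes the unbounded part of the gap.

\paragraph{Why is $\alpha$ less than $1/4$?}
For a quadratic function, $\frac12(\pg(\frac12)+\pg(1))=-\lambda^2/4$. If $\alpha>\frac14$, every step has $t=\frac12$ and convergence is only linear. The corresponding estimate in \cite{zorin} has $-\frac12$ in place of $-\frac14$, so this restriction is needed there as well.

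\paragraph{What is not covered?}
The bounds count iterations and gradient evaluations in exact arithmetic. They do not count the flips inside an evaluation. We have not optimized $k_0(\delta,A)$, and the value given by the proof is very large. We do not know whether Algorithm~\ref{alg:newton}, without the safeguard, has a polynomial bound on all inputs.

\end{document}
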